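# A short convergence proof for the two-step method with identical coefficient matrices for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Xiao and Zhang for the ICCRI iteration applied to $(W+iT)x=b$, where $W$ is real symmetric positive definite and $T$ is real symmetric positive semi-definite. The iteration matrix is a scalar multiple of $I-C^2$, where $C$ is a Cayley transform, and both statements on the spectral radius can be read off from this identity. One reversible squaring then gives the convergence threshold. For $T\neq0$, the quasi-optimal parameter follows from the Cauchy–Schwarz inequality. The proofs use no differentiation and no estimates for the roots of a quadratic.

2020 *Mathematics Subject Classification.* Primary 65F10; Secondary 65F50.

*Keywords.* Complex symmetric linear systems, ICCRI method, Cayley transform, spectral radius.

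## 1. Motivation and description of the ICCRI method

This note concerns the complex symmetric linear system

$$Ax:=(W+iT)x=b,\qquad x,b\in\mathbb C^n, \tag{1}$$

where $W\in\mathbb R^{n\times n}$ is symmetric positive definite and $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite.

Many splitting iterations for (1) descend from the Hermitian and skew-Hermitian splitting (HSS) method [1]. Its modified and preconditioned versions [2, 3] and the two-step scale-splitting (TSCSP) method [4] require only subsystems with real positive definite matrices. So does the CRI method of Wang, Zheng and Lu [5],

$$\begin{cases}(\alpha T+W)x^{(k+\frac12)}=(\alpha-i)Tx^{(k)}+b,\\ (\alpha W+T)x^{(k+1)}=(\alpha+i)Wx^{(k+\frac12)}-ib,\end{cases}$$

whose convergence factor is at most $(\alpha^2+1)/(\alpha+1)^2$ for $\alpha>0$. Xiao and Zhang [6] changed the first half-step so that a single factorization serves both subsystems.

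**The ICCRI iteration method** [6]. Given $\alpha>0$ and $x^{(0)}\in\mathbb C^n$, solve for $k=0,1,2,\dots$

$$\begin{cases}(\alpha W+T)x^{(k+\frac12)}=(1-\alpha i)Tx^{(k)}+\alpha b,\\ (\alpha W+T)x^{(k+1)}=(\alpha+i)Wx^{(k+\frac12)}-ib.\end{cases} \tag{2}$$

Their main result [6, Theorem 2.1] describes the convergence factor of (2), and theirs is the only proof of it that we know. We use the equality of the two coefficient matrices to shorten the analysis. Up to scalars, the two half-steps act on the error as $I-C$ and $I+C$ for the same matrix $C$, so a full step is a difference of two squares.

The tools are classical. The Cayley factor $(\alpha-\lambda)/(\alpha+\lambda)$ is central to the analysis of HSS [1], and it is applied to the pair $W,T$ in [4]. Normalizing two semi-definite matrices so that they sum to the identity is also a known device; see, for example, [7, Lemma 2]. Combined with $\mu(1-\mu)\le\frac14$, this device underlies the eigenvalue interval $[\frac12,1]$ for the square block preconditioner of Axelsson and his coauthors [8]. Our contribution is to apply these ideas to (2).

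Section 2 proves the convergence theorem and determines the quasi-optimal parameter, without using any result of the papers above. Section 3 compares the argument with the original one, and Section 4 concludes.

## 2. Convergence and quasi-optimal parameter of the ICCRI method

Put $S=\alpha W+T$, which is positive definite. Since $S-(1-\alpha i)T=\alpha A$ and $S-(\alpha+i)W=-iA$, the solution of (1) is fixed by both half-steps of (2). A full step therefore multiplies the error by

$$M(\alpha)=(\alpha+i)(1-\alpha i)\,S^{-1}W\,S^{-1}T, \tag{3}$$

and the method converges for every $x^{(0)}$ exactly when $\rho(M(\alpha))<1$.

Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of the positive semi-definite matrix $W^{-1/2}TW^{-1/2}$, or equivalently of the similar matrix $W^{-1}T$, and let $\lambda_{\max}$ be the largest.

The following is [6, Theorem 2.1] with two small additions. There, part (i) is stated for $\lambda_{\max}\ge\alpha$, and (4) is stated as a sufficient condition.

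**Theorem 2.1.** *Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semi-definite, and let $\alpha>0$.*

*(i) For any value of $\lambda_{\max}$,*

$$\rho(M(\alpha))\le\delta_1(\alpha):=\frac{\alpha^2+1}{4\alpha}.$$

*For $2-\sqrt3<\alpha<2+\sqrt3$ we have $\delta_1(\alpha)<1$, so the ICCRI method converges.*

*(ii) If $\lambda_{\max}\le\alpha$, then*

$$\rho(M(\alpha))=\delta_2(\alpha):=\frac{(\alpha^2+1)\lambda_{\max}}{(\alpha+\lambda_{\max})^2}.$$

*In this case $\delta_2(\alpha)<1$ when $2-\sqrt3<\alpha<2+\sqrt3$. When $\alpha$ lies outside that interval, $\delta_2(\alpha)<1$ if and only if*

$$\lambda_{\max}<h(\alpha):=\frac{(\alpha-1)^2-\sqrt{(\alpha-1)^4-4\alpha^2}}{2}. \tag{4}$$

*Proof.* Let $C=S^{-1}(\alpha W-T)$. Then $I+C=2\alpha S^{-1}W$ and $I-C=2S^{-1}T$, so (3) reads

$$M(\alpha)=\frac{(\alpha+i)(1-\alpha i)}{4\alpha}\,(I-C^2). \tag{5}$$

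The scalar factor has modulus $\delta_1(\alpha)$. The matrix $C=(\alpha I+W^{-1}T)^{-1}(\alpha I-W^{-1}T)$ has the eigenvalues $c(\lambda_j)\in(-1,1]$, where $c(t)=\frac{\alpha-t}{\alpha+t}=\frac{2\alpha}{\alpha+t}-1$. Hence

$$\rho(M(\alpha))=\delta_1(\alpha)\Big(1-\min_j c(\lambda_j)^2\Big). \tag{6}$$

(i) The bound is immediate from (6), and $\delta_1(\alpha)<1$ is equivalent to $(\alpha-2)^2<3$.

(ii) Here $c(\lambda_j)\ge c(\lambda_{\max})\ge0$, so the minimum in (6) is attained at $\lambda_{\max}$. Since $1-c(t)^2=4\alpha t/(\alpha+t)^2$, this gives $\rho(M(\alpha))=\delta_2(\alpha)$. Inside the interval, this is less than $1$ by (i).

Outside the interval, $\delta_1(\alpha)\ge1$, so $(\alpha-1)^2\ge2\alpha\ge2\lambda_{\max}$. Write (4) as

$$\sqrt{(\alpha-1)^4-4\alpha^2}<(\alpha-1)^2-2\lambda_{\max}.$$

Both sides are real and nonnegative, so squaring gives the equivalent inequality $(\alpha-1)^2\lambda_{\max}<\alpha^2+\lambda_{\max}^2$. Adding $2\alpha\lambda_{\max}$ to both sides turns it into $(\alpha^2+1)\lambda_{\max}<(\alpha+\lambda_{\max})^2$, that is, $\delta_2(\alpha)<1$. □

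Let $\delta(\alpha)$ be the bound supplied by the theorem, namely $\delta_1(\alpha)$ for $\alpha\le\lambda_{\max}$ and $\delta_2(\alpha)$ for $\alpha\ge\lambda_{\max}$. The two expressions agree at $\alpha=\lambda_{\max}$. A minimizer of $\delta$ over $\alpha>0$ is called *quasi-optimal*. Together with Theorem 2.1(i), the next result contains [6, Proposition 2.2].

**Proposition 2.2.** *Let $W,T$ be as in Theorem 2.1, with $T\ne0$, and put $m=\min\{1,\lambda_{\max}\}$. The unique quasi-optimal parameter is $\alpha_*=1/m$, and*

$$\rho(M(\alpha_*))\le\delta(\alpha_*)=\frac{m}{1+m^2}\le\frac12 .$$

*If $\lambda_{\max}<1$, then $\alpha_*$ is also the unique minimizer of $\rho(M(\alpha))$ over $\alpha>0$, and*

$$\rho(M(\alpha_*))=\frac{\lambda_{\max}}{1+\lambda_{\max}^2}<\delta_2(1)=\frac{2\lambda_{\max}}{(1+\lambda_{\max})^2}<\frac12 . \tag{7}$$

*Proof.* For every $\alpha>0$,

$$\delta(\alpha)\ \ge\ \delta_1(\alpha)\big(1-c(m)^2\big)=\frac{(\alpha^2+1)m}{(\alpha+m)^2}\ \ge\ \frac{m}{1+m^2}. \tag{8}$$

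The first inequality is clear if $\alpha\le\lambda_{\max}$, and otherwise it follows from $c(m)\ge c(\lambda_{\max})\ge0$. The second is the Cauchy–Schwarz inequality $(\alpha+m)^2\le(\alpha^2+1)(1+m^2)$, and it is an equality exactly when $\alpha=1/m$.

At $\alpha=1/m$ the first inequality is an equality too. Indeed, either $\alpha=m=1\le\lambda_{\max}$ and $c(m)=0$, or $m=\lambda_{\max}<\alpha$ and both sides equal $\delta_2(\alpha)$. This proves the first assertion.

If $\lambda_{\max}<1$, then $m$ is one of the $\lambda_j$, so by (6) the chain (8) holds with $\rho(M(\alpha))$ in place of $\delta(\alpha)$. Theorem 2.1(ii) gives $\rho(M(\alpha_*))=\delta(\alpha_*)$, so $\alpha_*$ is the unique minimizer of the spectral radius. The two strict inequalities in (7) follow from $\alpha_*\ne1$ and $(1-\lambda_{\max})^2>0$, respectively. □

**Remark 2.3.** Identity (5) does not require $W$ to be invertible. Suppose that $W$ and $T$ are real symmetric positive semi-definite with no common nonzero null vector. Then $S$ is still positive definite, and $Cv=\mu v$ with $v\neq0$ implies

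$$\mu=\frac{\alpha v^*Wv-v^*Tv}{\alpha v^*Wv+v^*Tv}\in[-1,1].$$

By (5), Theorem 2.1(i) holds under this weaker assumption as well.

## 3. Comparison with the original proof

The proof in [6] is also elementary, and it too rests on the eigenvalues $\lambda_j$. The savings occur in three places.

*The spectral radius.* In [6], $M(\alpha)$ is conjugated by $W^{1/2}$, and the function $t/(\alpha+t)^2$ is differentiated and then maximized separately in the two cases. Here both cases are read from (6). That formula also explains the statement: $\delta_1(\alpha)$ is the modulus of the scalar in (5), and the hypothesis $\lambda_{\max}\le\alpha$ says that $C$ has no negative eigenvalue. The algebra behind (5) is the familiar formula for the gap between the arithmetic and harmonic means, since $\alpha WS^{-1}T$ is the parallel sum [9] of $\alpha W$ and $T$.

*The threshold.* Both proofs meet the same quadratic inequality in $\lambda_{\max}$. In [6], its discriminant is factored, the inequality is solved, and each of the two roots is compared with $\alpha$ by a separate estimate in order to discard one branch. Here the chain $(\alpha-1)^2\ge2\alpha\ge2\lambda_{\max}$ makes a single squaring reversible, and the second branch never appears.

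*The parameter.* In [6], $\delta_1$ and $\delta_2$ are compared and differentiated, and their graphs are used to select the minimizer. Convergence at $1/\lambda_{\max}$ is then checked in two subcases, one of which needs a polynomial estimate of degree six. Here (8) gives the minimizer, its uniqueness and the minimum value together.

## 4. Conclusions

For real symmetric $W$ and $T$, with $W$ positive definite and $T$ positive semi-definite, the full convergence theorem for the ICCRI method follows from the factorization $(I+C)(I-C)=I-C^2$ and one squaring. For $T\ne0$, the Cauchy–Schwarz inequality then yields the quasi-optimal parameter, at which the convergence factor is at most $\frac12$. The iteration itself is unchanged, and numerical experiments with it can be found in [6].
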